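\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assS}{Assumption S}
\newtheorem*{assR}{Assumption R}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}

\title{Aggregative LQG Games with Delayed Discrete Observations:\\
A Short Proof of the Equilibrium Theorem\\ for Symmetry-Preserving Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajabali, Malham\'e and Bolouki obtained a Markov Nash equilibrium for a scalar
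$N$-agent LQG game in which the empirical mean is reported at discrete times and
one period late. Their proof nests continuous-time dynamic programs inside a
discrete one and postulates that a predictor is a sufficient statistic. We prove
their theorem by one completion of squares over the whole horizon. We keep two
of their hypotheses: a Riccati equation is solvable, and agents preserve
symmetry, which in their analysis means that each agent plans as if its own
noise and control had no effect on the mean. The sufficient statistic property
becomes a conclusion, and the same identity gives uniqueness among feedback laws
continuous in the agent's state. An example shows that the strategies need not
be an exact Nash equilibrium if agents account for their own effect on the mean.
\end{abstract}

\section{Introduction}
In an aggregative game, each agent responds to a statistic of the whole
population, and collecting that statistic takes time. Mean field game (MFG)
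theory \citep{HCM07,LL07} avoids the need to collect it by passing to an
infinite population, whose mean can be computed in advance. In a finite
population the mean is random, and even outdated reports of it are useful.

Several information patterns have been studied in the
linear--quadratic--Gaussian (LQG) setting. \citet{HZ20} assume that all states
are observed, while \citet{WZFL23} use local information only. \citet{RM23}
consider agents who see a few neighbors, and \citet{R25} consider discrete
observations of the empirical mean. \citet{RMB26}, hereafter RMB, add a delay of
one period. Their Theorem~1 gives a Markov Nash equilibrium that is linear in
the agent's state and in a common predictor of the mean. It assumes that agents
suppress private information to preserve symmetry, that the predictor is a
sufficient statistic, and that a Riccati equation is solvable.

The only proof of this theorem known to us is the original one. It first
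replaces the mean by its predictor in the cost. The predictor jumps at every
report, so a Hamilton--Jacobi--Bellman (HJB) equation and a fixed-point problem
are solved on each sampling interval. The solutions are then joined by backward
induction, which requires the conditional moments of the jumps.

In this paper we reverse the order of the steps. We complete the square against
the \emph{unobserved mean itself}, which has no jumps, and predict only
afterwards. The optimization then does not involve the sampling grid.

The tools are classical. Completing a square and discarding an orthogonal
estimation error is the usual route to the separation principle; see
\citet{A70} and \citet[Section~II]{GL13}. Optimizing a test agent against a
frozen random population is standard for MFGs with common noise \citep{CDL16}.
Conditional expectations of future targets, used here for uniqueness, are
familiar from stochastic tracking \citep{BV18}. Our quadratic form and Riccati
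equations are those of the fully observed game \citep{HZ20}, as used by RMB. The
equilibrium formulas are due to RMB, and Lemma~\ref{lem:pred} below is based on
the variation of constants calculation in their Appendix~A. No result of these
papers is needed in our proofs.

\medskip\noindent\textbf{Contributions.}
Under the symmetry and Riccati assumptions, stated precisely in
Section~\ref{sec:id}, we obtain the following.
\begin{enumerate}
\item[(i)] \emph{A short existence proof.} Optimality follows from one
application of It\^o's formula. There is no adjusted cost, HJB equation,
backward induction or calculation of jump moments.
\item[(ii)] \emph{One hypothesis fewer.} The sufficient statistic property is
proved instead of assumed.
\item[(iii)] \emph{Uniqueness.} The same identity excludes all other equilibria
in feedback laws continuous in the agent's state, including nonlinear and
asymmetric ones.
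\end{enumerate}
Section~\ref{sec:game} recalls the game. Section~\ref{sec:id} gives the
assumptions and the cost identity, and Section~\ref{sec:eq} deduces the theorem.
Section~\ref{sec:perf} recovers the cost of prediction errors, and
Section~\ref{sec:concl} concludes. The Appendix shows why the symmetry
assumption has to be part of the equilibrium concept.

\section{Definition of the Game}\label{sec:game}
The scalar states of $N$ agents evolve on $[0,T]$ according to
\begin{equation}\label{dyn}
dx_i=(ax_i+bu_i)\,dt+\sigma\,dw_i,\qquad i=1,\dots,N,
\end{equation}
with $a\in\R$, $b\ne0$ and $\sigma\ge0$. The $w_i$ are independent standard
Wiener processes, independent of the square-integrable initial states. A bar
denotes an average over the agents, so that $\bar x=\frac1N\sum_i x_i$.
Expectations refer to the agents' common prior. Their a priori guess of the mean
is $m_0=\E\bar x(0)$, which RMB set to $0$. Given $q,r>0$, $h\ge0$ and
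$\Gamma\in\R$, the cost of agent $i$ is
\begin{equation}\label{cost}
J_i=\E\Big[\int_0^T\big(q(x_i-\Gamma\bar x)^2+ru_i^2\big)\,dt
+h\big(x_i(T)-\Gamma\bar x(T)\big)^2\Big].
\end{equation}

Let $t_j=j\Delta t$. All intervals $[t_j,t_{j+1})$ are understood to be
intersected with $[0,T]$. The reports available at $t\in[t_j,t_{j+1})$ are
\[
Y(t)=\big(\bar x(t_0),\dots,\bar x(t_{j-1})\big),
\]
an empty list when $j=0$. They generate a $\sigma$-field $\cG_t$. The admissible
class $\cM_i$ consists of the square-integrable controls that depend causally on
$x_i$ and $Y$. Closed-loop equations are meant in the strong sense. We identify
processes that agree for almost every $(t,\omega)$, and take right-continuous
versions when they exist.

\section{A Predictor-Driven Cost Identity}\label{sec:id}
\begin{definition}
A \emph{feedback profile} is a family of Borel laws
$u_i(t)=f_i(t,x_i(t),Y(t))$, continuous in the state, under which \eqref{dyn}
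has a unique solution and the controls are square-integrable. Its
\emph{predictor} and \emph{prediction error} are
\[
m(t)=\E[\bar x(t)\mid\cG_t],\qquad e(t)=\bar x(t)-m(t).
\]
The profile is \emph{Markov} if the laws depend on $Y(t)$ only through $m(t)$.
\end{definition}

RMB state their Assumption~1 in words: agents suppress private information that
would break the symmetry of the game. We express it as a probability model.

\begin{assS}[Symmetry-preserving agents]
Each agent plans as if the population were independent of its own noise and
unaffected by its own control. Precisely, let the $N$-agent system run under a
given feedback profile, producing $\bar x$ and $Y$. An agent that starts from
$\xi\in\R$ and considers a control $u$ models its state by
\begin{equation}\label{test}
dx=(ax+bu)\,dt+\sigma\,dw,\qquad x(0)=\xi,
\end{equation}
where $w$ is a Wiener process independent of $(x_l(0),w_l)_{l\le N}$. It
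evaluates $u$ by the cost $J(u;\xi)$, which is \eqref{cost} with $(x,u)$ in
place of $(x_i,u_i)$ and with $\bar x$ unchanged.
\end{assS}

Let $\cH_t$ be generated by $\cG_t$ and $w(s)$, $s\le t$. Let $\cU$ be the space
of square-integrable, $(\cH_t)$-progressive controls. It contains every control
that a strategy in $\cM_i$ produces in \eqref{test}. Since $w$ is independent of
the population,
\begin{equation}\label{orth}
\E[Z\mid\cH_t]=\E[Z\mid\cG_t]
\quad\text{for every integrable function $Z$ of }(x_l(0),w_l)_{l\le N}.
\end{equation}
In particular, $\E[e(t)\mid\cH_t]=0$.

\begin{definition}\label{def:nash}
A feedback profile is a \emph{Nash equilibrium under Assumption~S} if, for every
$i$ and $\xi$, the law $u(t)=f_i(t,x(t),Y(t))$ produces in \eqref{test} a
minimizer of $J(\cdot\,;\xi)$ over $\cU$.
\end{definition}

\begin{remark}\label{rem:meaning}
This is the best response problem that RMB solve. In the proof of their Lemma~1,
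the prediction error is taken to be orthogonal to the agent's state. In that
proof and in their HJB equations, neither the predictor nor its error responds
to the agent's control. In the boundary conditions of their Section~4.2, the
next value of the predictor is averaged without conditioning on the agent's
state. Assumption~S is a model in which these three rules hold. The population
is still finite, and $\bar x$ is its actual random mean. If the rules are
dropped and the Nash inequality is read literally for \eqref{cost}, the
conclusion of the theorem is false in general (see the Appendix).
\end{remark}

Put $\kappa=b^2/r$ and consider the Riccati equations
\begin{align}
\dot p+2ap&=\kappa p^2-q, & p(T)&=h,\label{ricp}\\
\dot\alpha+2a\alpha&=\kappa\alpha(2p+\alpha)+q\Gamma, &
\alpha(T)&=-h\Gamma.\label{rica}
\end{align}
The first is the standard regulator equation, which has a solution on $[0,T]$
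because $q>0$ and $h\ge0$. For the second we keep Assumption~3 of RMB.

\begin{assR}
Equation \eqref{rica} has a solution on $[0,T]$.
\end{assR}

Both assumptions are in force from now on, except that the Appendix drops
Assumption~S. We measure each control by its deviation from the candidate law:
\[
v=u+\frac br(px+\alpha m),\qquad v_i=u_i+\frac br(px_i+\alpha m).
\]

\begin{lemma}\label{lem:id}
For every feedback profile, every $\xi\in\R$ and every $u\in\cU$,
\begin{equation}\label{id}
J(u;\xi)=C(\xi)+\E\int_0^T\big(rv^2+2b\alpha x\bar v\big)\,dt,
\end{equation}
where $C(\xi)$ does not depend on $u$.
\end{lemma}

\begin{proof}
Let $W=px^2+2\alpha x\bar x$. We have
$d\bar x=(a\bar x+b\bar u)\,dt+\sigma\,d\bar w$, and $\bar w$ is independent of
$w$. By It\^o's formula, $W$ has drift
\[
D=(\dot p+2ap)x^2+2(\dot\alpha+2a\alpha)x\bar x
+2bu(px+\alpha\bar x)+2b\alpha x\bar u+\sigma^2p .
\]
Its stochastic integrals have mean zero, since $x$ and $\bar x$ have bounded
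second moments. Substitute \eqref{ricp}, \eqref{rica} and
$b\bar u=b\bar v-\kappa(p\bar x+\alpha m)$, and write $\bar x=m+e$. This gives
\begin{align*}
D+q(x-\Gamma\bar x)^2+ru^2
={}&rv^2+2b\alpha x\bar v\\
&+2\alpha\big(bu+\kappa(p+\alpha)x\big)\,e\\
&+\sigma^2p+q\Gamma^2\bar x^2-\kappa\alpha^2m^2 .
\end{align*}
The second line has mean zero by \eqref{orth}, because $u(t)$ and $x(t)$ are
$\cH_t$-measurable. The third line does not involve $u$. The terminal cost
equals $W(T)+h\Gamma^2\bar x(T)^2$. Integrating and taking expectations
therefore gives \eqref{id}, with
\begin{equation}\label{const}
C(\xi)=p(0)\xi^2+2\alpha(0)\xi m_0
+\E\Big[\int_0^T\big(\sigma^2p+q\Gamma^2\bar x^2-\kappa\alpha^2m^2\big)dt
+h\Gamma^2\bar x(T)^2\Big].
\end{equation}
\end{proof}

\section{Equilibrium Analysis Over the Whole Horizon}\label{sec:eq}
We use the two kernels
\[
\phi(t,s)=\exp\int_s^t(a-\kappa p)\,d\tau,\qquad
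\phi_p(t,s)=\exp\int_s^t\big(a-\kappa(p+\alpha)\big)\,d\tau .
\]

\subsection{Control Policy on $[0,T]$}
\begin{proposition}\label{prop:char}
A feedback profile with predictor $m$ is a Nash equilibrium under Assumption~S
if and only if, for every $i$ and almost every $(t,\omega)$,
\begin{equation}\label{law}
f_i(t,z,Y(t))=-\frac br\big(p(t)z+\alpha(t)m(t)\big)\quad\text{for all }z\in\R.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Under \eqref{law} we have $\bar v=0$, so \eqref{id} reads
$J=C+r\,\E\int_0^Tv^2\,dt$. The law $f_i$ gives $v=0$ and is therefore optimal.

\emph{Necessity} (needed only for uniqueness). Fix any feedback profile. In
terms of $v$, equation \eqref{test} becomes
$dx=((a-\kappa p)x-\kappa\alpha m+bv)\,dt+\sigma\,dw$. Hence $u\mapsto v$ is a
bijection of $\cU$, and
\begin{equation}\label{xv}
x(t)=\phi(t,0)\xi+x^0(t)+b\int_0^t\phi(t,s)v(s)\,ds,
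\end{equation}
where $x^0$ depends on neither $\xi$ nor $v$. Insert \eqref{xv} in \eqref{id}.
By Fubini's theorem and \eqref{orth}, the term linear in $v$ is
$-2r\,\E\int_0^Tv\theta\,dt$, where
\begin{equation}\label{theta}
\theta(t)=-\kappa\,\E\Big[\int_t^T\phi(s,t)\alpha(s)\bar v(s)\,ds
\Bigm|\cG_t\Big].
\end{equation}
So $J$ is a constant plus $r\,\E\int_0^T(v-\theta)^2dt$. Its unique minimizer is
$v=\theta$, whatever $i$ and $\xi$ are.

At an equilibrium it follows that, for almost every $(t,\omega)$, the equality
\begin{equation}\label{ftheta}
f_i(t,z,Y(t))+\frac br\big(p(t)z+\alpha(t)m(t)\big)=\theta(t)
\end{equation}
holds at all the points $z=x(t)$ given by \eqref{xv} with $v=\theta$ and $\xi$
rational. These points are dense because $\phi(t,0)>0$, so by continuity
\eqref{ftheta} holds for all $z$. Taking $z=x_i(t)$ and averaging gives
$\bar v=\theta$. Then \eqref{theta} yields
$\E|\theta(t)|\le K\int_t^T\E|\theta(s)|\,ds$ for a constant $K$. Gronwall's
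inequality gives $\theta=0$, and \eqref{ftheta} becomes \eqref{law}.
\end{proof}

\subsection{Virtual Measurement}
It remains to compute the predictor in \eqref{law}. This is the only step that
uses the sampling times. The recursion of RMB starts from $\mu(0)=m_0$ and sets
\begin{align}
\mu(t)&=\phi_p(t,t_j)\,\mu(t_j),\qquad t\in[t_j,t_{j+1}),\quad j\ge0,
\label{flow}\\
\mu(t_j)&=\phi(t_j,t_{j-1})\,\bar x(t_{j-1})
-\kappa\int_{t_{j-1}}^{t_j}\phi(t_j,s)\alpha(s)\phi_p(s,t_{j-1})\,
\mu(t_{j-1})\,ds,\quad j\ge1.\label{update}
\end{align}
They write $\hat{\bar x}^N_{j-1}(t)$ for $\mu(t)$ on $[t_j,t_{j+1})$ and call
$\mu(t_j)$ the virtual measurement.

\begin{lemma}\label{lem:pred}
Let all agents use $u_i=-\frac br(px_i+\alpha\mu)$, where $\mu$ is any
square-integrable process with $\mu(t)$ a Borel function of $(t,Y(t))$. Then
$\mu=m$ if and only if $\mu(0)=m_0$ and \eqref{flow}--\eqref{update} hold.
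\end{lemma}

\begin{proof}
Let $t\in[t_j,t_{j+1})$ with $j\ge1$. Averaging \eqref{dyn} and solving from
$t_{j-1}$ gives
\begin{equation}\label{split}
\bar x(t)=\Big\{\phi(t,t_{j-1})\bar x(t_{j-1})
-\kappa\int_{t_{j-1}}^t\phi(t,s)\alpha(s)\mu(s)\,ds\Big\}
+\sigma\int_{t_{j-1}}^t\phi(t,s)\,d\bar w(s).
\end{equation}
The term in braces is $\cG_t$-measurable. The last term is centered and
independent of $\cG_t$, since $Y(t)$ depends only on the initial states and the
noise up to $t_{j-1}$. So the term in braces is $m(t)$. For $j=0$, taking
expectations gives the same formula for $m(t)$, with $0$ and $m_0$ in place of
$t_{j-1}$ and $\bar x(t_{j-1})$. On every interval, therefore,
\[
\dot m=(a-\kappa p)m-\kappa\alpha\mu .
\]
If $\mu=m$, then $\mu(0)=m_0$, this equation gives \eqref{flow}, and the term in
braces at $t=t_j$ gives \eqref{update}. Conversely, under the recursion,
$\mu-m$ vanishes at each $t_j$ and solves $\dot z=(a-\kappa p)z$ on
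$[t_j,t_{j+1})$. Hence it vanishes everywhere.
\end{proof}

We can now prove Theorem~1 of RMB, together with uniqueness.

\begin{theorem}\label{thm:main}
Let Assumptions S and R hold. For every $N\ge1$ and $\Delta t>0$, the strategies
\begin{equation}\label{ustar}
u_i^*(t)=-\frac br\big(p(t)x_i(t)+\alpha(t)\mu(t)\big),\qquad i=1,\dots,N,
\end{equation}
with $\mu$ given by $\mu(0)=m_0$ and \eqref{flow}--\eqref{update}, form a Markov
Nash equilibrium in the sense of Definition~\ref{def:nash}, and
$\mu(t)=\E[\bar x(t)\mid\cG_t]$. Every feedback profile that is an equilibrium
in this sense generates the same controls.
\end{theorem}

\begin{proof}
The linear system \eqref{dyn}, \eqref{flow}, \eqref{update}, \eqref{ustar} has a
unique solution, obtained one interval after another, and its second moments are
bounded. Lemma~\ref{lem:pred} gives $\mu=m$. So the profile is Markov, and it is
an equilibrium by Proposition~\ref{prop:char}. Conversely, every equilibrium
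satisfies \eqref{law}. By Lemma~\ref{lem:pred} with $\mu=m$, it solves the same
linear system.
\end{proof}

\begin{remark}
By \eqref{flow}, the prediction of the mean on $[t_j,t_{j+1})$ given all
available reports is determined by the single number $\mu(t_j)$. This is
Assumption~2 of RMB, which we have not used.
\end{remark}

\begin{remark}
The best response $v=\theta$ is a feedback law in $x$ and $Y$. Thus
Definition~\ref{def:nash} is unchanged if deviations are restricted to $\cM_i$.
Also, the proof of Lemma~\ref{lem:id} applies on any $[s,T]$, with expectations
conditional on $\cH_s$. Hence \eqref{ustar} minimizes the cost-to-go from every
time and state, as in the dynamic programming formulation.
\end{remark}

\subsection{Prediction Error Formula}
At equilibrium, \eqref{split} shows that for $t\in[t_j,t_{j+1})$ and $j\ge1$,
\begin{equation}\label{err}
e(t)=\sigma\int_{t_{j-1}}^t\phi(t,s)\,d\bar w(s),\qquad
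\E\,e(t)^2=\frac{\sigma^2}{N}\int_{t_{j-1}}^t\phi(t,s)^2\,ds .
\end{equation}
For $j=0$ the integrals start at $0$, and $e(t)$ has the additional independent
term $\phi(t,0)(\bar x(0)-m_0)$.

\section{Performance Evaluation}\label{sec:perf}
By Lemma~\ref{lem:id}, the equilibrium value of $J$ is the constant $C(\xi)$ in
\eqref{const}. RMB work with an adjusted cost $\widetilde J$, in which $m$
replaces $\bar x$. Since $x(t)-\Gamma m(t)$ is $\cH_t$-measurable, \eqref{orth}
gives, for every $u\in\cU$,
\[
J(u;\xi)-\widetilde J(u;\xi)
=\Gamma^2\,\E\Big[q\int_0^Te(t)^2\,dt+h\,e(T)^2\Big].
\]
The right side does not depend on $u$, so Theorem~\ref{thm:main} holds for the
adjusted cost as well. Together with \eqref{err}, this recovers the gap between
the two costs found in Section~5 of RMB.

\section{Conclusion}\label{sec:concl}
For symmetry-preserving agents, and when the Riccati equation \eqref{rica} is
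solvable, the equilibrium theorem of RMB follows from one cost identity and one
conditional expectation. The identity fixes the feedback gains without reference
to the sampling times. This explains why the gains do not depend on the delay,
which enters only through the predictor.

\section*{Appendix. On the Role of the Symmetry Assumption}
We show that \eqref{ustar} need not satisfy
$J_i(u_i^*,u_{-i}^*)\le J_i(u_i,u_{-i}^*)$ when the mean in \eqref{cost} includes
the state of the deviating agent.

Take any $N\ge2$, and let $\Gamma=1$, $\sigma>0$, $T=2\Delta t$ and $x_l(0)=0$
for all $l$. Assumption~R holds with $\alpha=-p$. The only report received
before $T$ is $\bar x(0)=0$, so $\mu=0$ on $[0,T)$ whatever agent~1 does. If the
other agents use \eqref{ustar}, their states are therefore centered, independent
of $x_1$ and unaffected by $u_1$. With $c=1-1/N$ we have
$x_1-\bar x=cx_1-\frac1N\sum_{l\ne1}x_l$, and so
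\[
J_1(u_1,u_{-1}^*)=\text{const}
+\E\Big[\int_0^T\big(c^2qx_1^2+ru_1^2\big)\,dt+c^2h\,x_1(T)^2\Big].
\]
Let $p_c$ solve \eqref{ricp} with $(c^2q,c^2h)$ in place of $(q,h)$. It\^o's
formula for $p_cx_1^2$ turns this cost into a constant plus
$r\,\E\int_0^T(u_1+\frac brp_cx_1)^2dt$. Hence the Markov deviation
$u_1=-\frac brp_cx_1$ improves on $u_1^*=-\frac brpx_1$ by
\[
\kappa\int_0^T(p-p_c)^2\,\E\,x_1^*(t)^2\,dt,
\]
where $x_1^*$ is the state under $u_1^*$. This is positive: $c^2q\ne q$ forces
$p\not\equiv p_c$, and $\E\,x_1^*(t)^2>0$ for $t>0$. The exactness for finite
$N$ noted in Remark~7 of RMB must therefore be understood relative to the
planning rules listed in Remark~\ref{rem:meaning}.

\begin{thebibliography}{99}
\bibitem[{\AA}str\"om(1970)]{A70}
{\AA}str\"om, K.J., 1970. \emph{Introduction to Stochastic Control Theory}.
Academic Press, New York.

\bibitem[Bank and Vo{\ss}(2018)]{BV18}
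Bank, P., Vo{\ss}, M., 2018. Linear quadratic stochastic control problems with
stochastic terminal constraint. \emph{SIAM J. Control Optim.} 56, 672--699.
arXiv:1611.06830.

\bibitem[Carmona et~al.(2016)]{CDL16}
Carmona, R., Delarue, F., Lacker, D., 2016. Mean field games with common noise.
\emph{Ann. Probab.} 44, 3740--3803. arXiv:1407.6181.

\bibitem[Georgiou and Lindquist(2013)]{GL13}
Georgiou, T.T., Lindquist, A., 2013. The separation principle in stochastic
control, redux. \emph{IEEE Trans. Automat. Control} 58, 2481--2494.
arXiv:1103.3005.

\bibitem[Huang et~al.(2007)]{HCM07}
Huang, M., Caines, P.E., Malham\'e, R.P., 2007. Large-population cost-coupled
LQG problems with nonuniform agents: individual-mass behavior and decentralized
$\varepsilon$-Nash equilibria. \emph{IEEE Trans. Automat. Control} 52,
1560--1571.

\bibitem[Huang and Zhou(2020)]{HZ20}
Huang, M., Zhou, M., 2020. Linear quadratic mean field games: asymptotic
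solvability and relation to the fixed point approach. \emph{IEEE Trans. Automat.
Control} 65, 1397--1412.

\bibitem[Lasry and Lions(2007)]{LL07}
Lasry, J.-M., Lions, P.-L., 2007. Mean field games. \emph{Jpn. J. Math.} 2,
229--260.

\bibitem[Rajabali and Malham\'e(2023)]{RM23}
Rajabali, F., Malham\'e, R., 2023. Can mean field game equilibria amongst
exchangeable agents survive under partial observability of their competitors'
states? Les Cahiers du GERAD G-2023-54.

\bibitem[Rajabali et~al.(2025)]{R25}
Rajabali, F., et al., 2025. Partial information and mean field games: the case
of linear quadratic stochastic aggregative games with discrete observations.
Les Cahiers du GERAD G-2025-09.

\bibitem[Rajabali et~al.(2026)]{RMB26}
Rajabali, F., Malham\'e, R., Bolouki, S., 2026. Continuous aggregative LQG games
with delayed discrete observations. arXiv:2605.19134.

\bibitem[Wang et~al.(2023)]{WZFL23}
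Wang, B.-C., Zhang, H., Fu, M., Liang, Y., 2023. Decentralized strategies for
finite population linear--quadratic--Gaussian games and teams.
\emph{Automatica} 148, 110789.
\end{thebibliography}
\end{document}
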